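# The Price of Conditioning: Sharp Lengths of Finite-Sample Confidence Sets in High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The repro samples method builds a finite-sample confidence set for a coefficient of a sparse linear model by removing the nuisance parameters exactly within each model and taking a union over models. We determine how short such a set can be and what the exact removal costs. Suppose that at most $k=p^{\kappa}$ of $p$ controls are active, where $\kappa<1/2$ and $\sqrt n\ll k\ll n$. We require coverage for every design, and measure length on a standard Gaussian design in units of $2\sigma k\log p/n$. (a) When few controls are truly active, the union of $t$-intervals over all correct models of size $k$ has length $1-\kappa$. (b) The minimax length among all sets assembled from exact tests is $1-2\kappa$, and a new nuclear mapping attains it. (c) Without exactness, the optimal length at a coefficient vector with few and strong signals is an explicit smaller constant, equal to $(1-2\kappa)/\sqrt2$ for $\kappa\ge1/6$. Conditioning on sufficient statistics therefore lengthens the best confidence set by a factor of up to $\sqrt2$, whichever nuclear mapping is used.

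## 1. Introduction

Confidence intervals for one coefficient of a sparse linear model have been studied intensively since the debiased Lasso [12, 19, 24]. Their guarantees are asymptotic and rest on conditions on the design. Wang, Xie and Zhang [20] take a different route. Inside a given model they eliminate the nuisance parameters exactly, either by a $t$-statistic or by simulating conditionally on a sufficient statistic. They then absorb the uncertainty about the model by a union. The statistic used in the simulation is called a *nuclear mapping*, and any choice of it gives valid coverage.

The theory in [20] does not address the length of these sets. This leaves two questions. Which nuclear mapping gives the shortest union? Conditioning is harmless to first order in one regular model; does it remain harmless when it is carried out in $\binom pk$ models at once?

We consider the model
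$$
Y=\theta x+Z\beta+\sigma U,\qquad U\sim N(0,I_n),\qquad \|\beta\|_0\le k. \tag{1}
$$
Here $x\in\mathbb R^n$ is the covariate of interest, $Z\in\mathbb R^{n\times p}$ contains the controls, and $X=(x,Z)$. The parameters $\theta,\beta,\sigma$ are unknown and the bound $k$ is given. Coverage is required for every fixed $X$. Length is evaluated when $X$ has independent $N(0,1)$ entries and $p\to\infty$ with
$$
k=p^{\kappa+o(1)},\qquad n=p^{\nu+o(1)},\qquad 0<\kappa<\tfrac12,\qquad \kappa<\nu<2\kappa. \tag{2}
$$
In this regime model uncertainty dominates sampling error, and the unit of length is
$$
\Delta=\sigma\,\frac{k\log p}{n}.
$$
Table 1 summarizes the answers. The function $c(\kappa)$ is defined in Section 4.

**Table 1.** Asymptotic half-length at $\beta=0$, in units of $\Delta$.

| Confidence set | Constant | $\kappa=0.05$ | $0.1$ | $1/6$ | $0.25$ | $0.4$ |
|---|---|---|---|---|---|---|
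| Union over all correct models | $1-\kappa$ | 0.950 | 0.900 | 0.833 | 0.750 | 0.600 |
| Best set assembled from exact tests | $1-2\kappa$ | 0.900 | 0.800 | 0.667 | 0.500 | 0.200 |
| Best valid set | $c(\kappa)$ | 0.697 | 0.581 | 0.471 | 0.354 | 0.141 |

### 1.1. Contributions

1. We find the exact asymptotic length of the union of $t$-intervals over all correct models.
2. We prove a lower bound for all conditional repro samples procedures, and we give a nuclear mapping that attains it uniformly in $\beta$. This determines the minimax constant of the class.
3. We find the optimal constant among all finite-sample valid sets, at $\beta=0$ and at vectors with few and strong signals. It is strictly smaller. One valid set attains it and also keeps the uniform guarantee in item 2.

### 1.2. Related works

Cai and Guo [4] show that the minimax length is of order $n^{-1/2}+k\log p/n$ when coverage is averaged over a Gaussian design with unknown covariance; see also [18]. Xie and Huang [22] study the rates for general linear functionals. These results hold up to constants. We know of no published sharp constant for the term $k\log p/n$. Our coverage requirement is stronger than the one in these papers, so our procedures meet theirs, while our lower bounds concern only ours. Armstrong, Kolesár and Kwon [1] obtain near-optimal fixed-design intervals under convex constraints on $\beta$, which exclude sparsity.

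The range of an estimate over sets of controls is Leamer's extreme bound [13]. Hu and Yang [9] study how one spurious control can reverse a sign. Conditional simulation is used for model assessment in [2, 3, 20, 23]. Its equivalence with exact testing is classical [15, Section 4.3], as is the observation that exact tests can lose power against a fixed alternative [14]. We compute this loss for a union of sparse models.

Several of our tools are borrowed. The truncated second moment method and the function $\Psi_\kappa$ below come from the sparse detection boundary of Ingster [10] and Donoho and Jin [7], which was extended to regression in [11]. Thresholding at the level $\log(p/k^2)$ comes from the estimation of sparse linear functionals [5, 21]. The new difficulty is that an adverse model may be chosen after the design is seen, so the conditional null laws must be controlled for all models simultaneously.

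### 1.3. Notation

As in [20], $\alpha\in(1/2,1)$ is the coverage level, $\tau\subset[p]$ is a model, and $\tau_0$ is the support of $\beta$. We write $L=\log p$ and $N=n-1$. The symbol $\xi$ denotes a standard normal variable, and $\bar\Phi$ is its tail function. The probability $\mathbb P_X$ holds the design fixed, while $\mathbb P$ also averages over the Gaussian design.

A tilde denotes projection on $x^\perp$, which we identify with $\mathbb R^N$. Let $\tilde H_\tau$ be the projection on the span of $\tilde Z_\tau$, and put
$$
a_\ell=\frac{\langle Z_\ell,x\rangle}{\|x\|},\qquad y=\frac{\tilde Y}{\|\tilde Y\|},\qquad z_\ell=\langle \tilde Z_\ell,y\rangle .
$$
Regressing $Y$ on $(x,Z_\tau)$ gives the estimate $\hat\theta_\tau$ and the two-sided $t$-interval $I_\tau$. We set $I_\tau=\mathbb R$ when the interval is undefined.

### 1.4. Organization

Section 2 defines the coverage requirements and studies the union over all correct models. Sections 3 and 4 give the optimal lengths with and without conditioning. Section 5 is a discussion. Technical lemmas and proofs are in Appendices A–C.

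## 2. Confidence sets from unions over models

### 2.1. Two coverage requirements

A possibly randomized set $\Gamma=\Gamma(X,Y)\subset\mathbb R$ is **valid** at level $\alpha$ if
$$
\mathbb P_X(\theta\in\Gamma)\ge\alpha\quad\text{for every }X\text{ and all parameters in (1).}
$$
Under the hypothesis $\{\theta=t,\ \tau_0\subset\tau\}$, the statistic
$$
W_{t,\tau}=\big(Z_\tau^\top(Y-tx),\ \|Y-tx\|\big)
$$
is complete and sufficient for the nuisance parameters. Given $W_{t,\tau}$, the residual of $Y-tx$ on $Z_\tau$ is uniform on a sphere. We call $\Gamma$ **conditionally valid** at level $\alpha$ if, for every $X$, $t$ and $|\tau|\le k$,
$$
\mathbb P_X(t\in\Gamma\mid W_{t,\tau})\ge\alpha\quad\text{almost surely under this hypothesis.} \tag{3}
$$

Condition (3) holds for every set assembled from exact tests. Indeed, suppose that each hypothesis $(t,\tau)$ has a test whose acceptance probability equals $\alpha$ at all values of the nuisance parameters. By completeness, its conditional acceptance probability is also $\alpha$. Hence the set of $t$ accepted for some $\tau$ satisfies (3).

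The class also contains the construction in [20, Sections 3 and 4.2, Appendix B], with any nuclear mapping. Put $W_\tau=(x^\top Y,Z_\tau^\top Y,\|Y\|)$.

**Lemma 1.** *Let $\mathcal M$ be a random collection of models. Suppose that $\mathbb P_X(\tau\in\mathcal M\mid W_\tau)\ge\alpha_1$ whenever $|\tau|=k$ and $\tau_0\subset\tau$. If the intervals $I_\tau$ have level $\alpha_2$, then $\bigcup_{\tau\in\mathcal M}I_\tau$ is conditionally valid at level $\alpha_1\alpha_2$.*

**Remark 1.** To save computation, [20] also restricts the union to a simulated candidate set. The number of simulations needed for that set to contain $\tau_0$ depends on the unknown separation between models, so the resulting guarantee is pointwise in $\beta$. We require coverage uniformly in $\beta$ and omit this step.

### 2.2. The union over all correct models

Every model containing $\tau_0$ is correct, and each gives an exact $t$-interval. It is therefore natural to expect that a good model confidence set should retain all of them. The first result gives the length of this benchmark.

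**Theorem 1.** *Assume (2) and $|\tau_0|=o(k)$. At any fixed level of the $t$-intervals,*
$$
\frac1{2\Delta}\operatorname{diam}\bigcup_{\tau\supset\tau_0,\ |\tau|=k}I_\tau\ \longrightarrow\ 1-\kappa\quad\text{in probability.}
$$

The reason is that adding control $\ell$ moves the estimate by about $-\sigma a_\ell z_\ell/n$. Among $p$ products of independent normal variables, the $k$ largest are typically of size $\log(p/k)$. The next section shows that one can do better by rejecting some of the correct models.

## 3. Optimal length under conditional coverage

### 3.1. A lower bound for every nuclear mapping

**Theorem 2.** *Assume (2) and $|\tau_0|=o(k)$. Let $\Gamma$ be conditionally valid at level $\alpha$, and fix $0<\eta<1-2\kappa$. Then*
$$
\inf_{|t-\theta|\le(1-2\kappa-\eta)\Delta}\mathbb P(t\in\Gamma)\ge\alpha-o(1).
$$

Applying the theorem at the two endpoints gives $\operatorname{diam}\Gamma\ge2(1-2\kappa-\eta)\Delta$ with probability at least $2\alpha-1-o(1)$. The bound holds at every intermediate point as well. Thus, even for disconnected sets, the expected Lebesgue measure is at least $2\alpha(1-2\kappa-o(1))\Delta$.

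### 3.2. A nuclear mapping that attains the bound

A model can be tested by asking whether the large products $a_\ell z_\ell$ in the whole data set are accounted for by that model. There is one obstacle. When $k\gg\sqrt n$, some models shift the scores of the other controls in a coordinated way, through chance correlations in the design. We protect against this by removing low-order moments from the statistic.

Put $\zeta=(\nu-\kappa)/3$ and $M=\lceil2/\zeta\rceil$. Fix functions $\chi_0,\dots,\chi_M$, each a polynomial times $e^{-z^2/2}$, such that $\mathbb E\{\chi_i(\xi)\xi^j\}=1\{i=j\}$ for $i,j\le M$. They exist because the monomials are linearly independent under the weight $e^{-z^2}$. For a function $f$, define
$$
f^\circ=f-\sum_{j=0}^M\mathbb E\{f(\xi)\xi^j\}\,\chi_j. \tag{4}
$$
Then $f^\circ$ is orthogonal to all polynomials of degree at most $M$ under the normal law.

**Algorithm 1 (conditionally valid set).** The inputs are the data, $k$, $\alpha$ and a small $\eta>0$.

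- **Step 1.** On the first $\lceil n/L\rceil$ observations, find the $k$ controls $\hat\tau$ that fit best together with $x$. Project the remaining observations on the orthogonal complement of their columns in $\hat\tau$, and delete those columns. All later steps use these *reduced data*.
- **Step 2.** With $b=1-2\kappa+\eta$, compute the nuclear mapping
$$
T=\sum_\ell f_\ell^\circ(z_\ell),\qquad f_\ell(z)=\operatorname{sgn}(a_\ell z)\,(|a_\ell z|-bL)_+ .
$$
- **Step 3.** For each $\tau$ of size $k$, form the repro sample $y^*=h+\sqrt{1-\|h\|^2}\,w$. Here $h=\tilde H_\tau y$, and $w$ is uniform on the unit sphere orthogonal to $\tilde Z_\tau$. Retain $\tau$ if $T$ lies in the closed interval between the $(1\pm\sqrt\alpha)/2$ quantiles of $T(y^*)$.
- **Step 4.** Return the union of the level-$\sqrt\alpha$ intervals $I_\tau$ over the retained models.

If the reduced sample is too small for these steps, or the reduced $x$ is zero, the algorithm returns $\mathbb R$.

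**Theorem 3.** *The set $\Gamma_1$ returned by Algorithm 1 is conditionally valid at level $\alpha$ for all $n$, $p$ and $k$. Under (2),*
$$
\sup_{\theta,\ \sigma,\ \|\beta\|_0\le k}\mathbb P\{\operatorname{diam}\Gamma_1>2(1-2\kappa+2\eta)\Delta\}\to0 .
$$

No condition on signal strength is needed. Together, Theorems 2 and 3 show that $1-2\kappa$ is the minimax constant for conditionally valid sets. They also show that no nuclear mapping improves on $T$ to first order, even one designed for a single $\beta$ with $|\tau_0|=o(k)$.

## 4. Optimal length without conditioning

Define
$$
\Psi_\kappa(V)=V^2-\tfrac12\big(V-\sqrt{2\kappa}\big)_+^2,
$$
$$
c(\kappa)=\max\Big\{AV:\ A,V\ge0,\ \ \tfrac12A^2+\Psi_\kappa(V)\le1-2\kappa\Big\}. \tag{5}
$$
Solving this maximization gives
$$
c(\kappa)=\begin{cases}
\frac18\big(\sqrt{8+\kappa}-3\sqrt\kappa\big)^{3/2}\big(\sqrt{8+\kappa}+\sqrt\kappa\big)^{1/2}, & 0<\kappa\le1/6,\\[4pt]
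(1-2\kappa)/\sqrt2, & 1/6\le\kappa<1/2 .
\end{cases} \tag{6}
$$

**Theorem 4.** *Assume (2) and $|\tau_0|=o(k)$. Let $\Gamma$ be valid at level $\alpha$, and fix $0<\eta<c(\kappa)$. Then*
$$
\inf_{|t-\theta|\le(c(\kappa)-\eta)\Delta}\mathbb P(t\in\Gamma)\ge\alpha-o(1).
$$

Formula (5) explains the difference from Theorem 2. An adverse model consists of $k$ controls with $a_\ell\approx A\sqrt L$ and $z_\ell\approx V\sqrt L$, and it moves the estimate by $AV\Delta$. Under (3), coverage must hold for every *observed* value of these scores. The adverse model can then fix the scores, and it stays hidden as long as $A^2/2+V^2/2<1-2\kappa$. Under ordinary validity it can fix only their *means*. Noise makes a few of the scores unusually large, which raises the cost from $V^2/2$ to $\Psi_\kappa(V)$.

The next procedure looks for these large scores. Write $c=c(\kappa)$, fix $\eta>0$, and choose $\kappa'\in(0,\kappa)$ so that
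$$
\min_{A>0}\big\{\tfrac12A^2+\Psi_{\kappa'}\big((c+\eta)/A\big)\big\}>1-2\kappa. \tag{7}
$$
This holds at $\kappa'=\kappa$ by (5), and hence for nearby $\kappa'$ by continuity.

**Algorithm 2 (valid set).**

- **Step 1.** Run Algorithm 1 at level $(1+\alpha)/2$ to obtain $\Gamma_1$ and the reduced data.
- **Step 2.** For each $\ell$, put
$$
V_\ell=\frac{(c+\eta)L}{|a_\ell|},\qquad u_\ell=V_\ell+\min\{V_\ell,\sqrt{2\kappa'L}\},\qquad \omega_\ell=\frac1{\bar\Phi(u_\ell-V_\ell+4)} .
$$
Let $g_\ell(z)=\omega_\ell\min\{(|z|-u_\ell)_+,1\}$, with $g_\ell=0$ if $a_\ell=0$. Compute $T'=\sum_\ell g^\circ_\ell(z_\ell)$.
- **Step 3.** With $\hat\sigma=\|\tilde Y\|/\sqrt N$, define an event and an interval by
$$
\mathcal E=\Big\{T'\le k/L,\ \ \max_{|\tau|=k}\|\tilde H_\tau y\|\le4\sqrt{kL/n}\Big\},\qquad I^0=\Big[\hat\theta_\emptyset\pm(c+3\eta)\hat\sigma\frac{kL}n\Big].
$$
Call the reduced design *certified* if $\mathbb P_X(\mathcal E,\ \theta\notin I^0)\le(1-\alpha)/2$ for all parameters in (1).
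- **Step 4.** Return $\Gamma_1\cap I^0$ if the design is certified and $\mathcal E$ occurs. Otherwise return $\Gamma_1$.

Certification depends only on the reduced design, so the algorithm uses no unknown quantity. We say that the signals are *strong* if
$$
|\beta_\ell|\ge8\sigma\sqrt{k/n}\,\log p\quad\text{for all }\ell\in\tau_0. \tag{8}
$$
The right side is $o(\sigma)$, and (8) holds at $\beta=0$.

**Theorem 5.** *The set $\Gamma_2$ returned by Algorithm 2 is valid at level $\alpha$ for all $n$, $p$ and $k$. Under (2), it satisfies the uniform length bound of Theorem 3. Moreover, uniformly over the parameters that satisfy (8),*
$$
\mathbb P\{\operatorname{diam}\Gamma_2>2(c(\kappa)+4\eta)\Delta\}\to0 .
$$

For a class of procedures and a parameter set $\Theta$, let $\operatorname{HL}(\text{class},\Theta)$ be the infimum of all $s$ such that some procedure in the class has $\sup_\Theta\mathbb P(\operatorname{diam}\Gamma>2s\Delta)\to0$. Theorems 2–5 give the following answer to the questions in the introduction.

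**Corollary 1.** *Assume (2). Let $\Theta_{\rm all}$ be the whole parameter space, and let $\Theta_0$ be any nonempty subset on which $|\tau_0|=o(k)$ and (8) hold. At every level $\alpha\in(1/2,1)$,*
$$
\operatorname{HL}(\text{conditionally valid},\Theta_{\rm all})=\operatorname{HL}(\text{conditionally valid},\Theta_0)=1-2\kappa,
$$
$$
\operatorname{HL}(\text{valid},\Theta_0)=c(\kappa).
$$
*The ratio $(1-2\kappa)/c(\kappa)$ lies in $(1,\sqrt2]$, and it equals $\sqrt2$ for $1/6\le\kappa<1/2$.*

## 5. Discussion

The results separate two sources of excess length in a union over models.

1. The first is the retention of correct models whose estimates are extreme. A suitable nuclear mapping removes it, and lowers the constant from $1-\kappa$ to $1-2\kappa$.
2. The second is conditioning itself. No nuclear mapping removes it, but an unconditional test does so at strong signals, without increasing the worst-case constant.

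The work has several limitations. Coverage holds for every design, but the lengths are derived only for independent Gaussian covariates. The constants are first-order limits with slowly vanishing corrections, and we report no numerical study. Both algorithms search over all models of size $k$, so they establish what is statistically attainable and are not computationally efficient. Finally, we have not determined the minimax constant of valid sets over all $\beta$. Our results give only $c(\kappa)\le\operatorname{HL}(\text{valid},\Theta_{\rm all})\le1-2\kappa$.

---

# Supplemental Materials

In asymptotic statements, (2) holds and $p$ is large. "With high probability" (w.h.p.) means with probability tending to one, uniformly in the parameters. The letter $C$ denotes a constant that may depend on $\kappa,\nu,\eta,\alpha$. Note that $L^C\sqrt{k/n}\le p^{-\zeta}$ for each fixed $C$, and that $\sigma/\sqrt n=o(\Delta)$.

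## Appendix A. Technical lemmas

### A.1. Proof of Lemma 1

Let $|\tau|=k$. Both $I_\tau$ and $W_{t,\tau}$ are functions of $W_\tau$. The $t$-statistic depends only on the direction of the residual of $Y-tx$ on $Z_\tau$, so it is independent of $W_{t,\tau}$. Conditioning first on $W_\tau$ gives
$$
\mathbb P_X(\tau\in\mathcal M,\ t\in I_\tau\mid W_{t,\tau})\ge\alpha_1\,\mathbb P_X(t\in I_\tau\mid W_{t,\tau})\ge\alpha_1\alpha_2 .
$$
For a smaller model, apply this to a superset of size $k$, whose sufficient statistic is finer. ∎

### A.2. The Gaussian design

Under $\mathbb P$, the arrays $x$, $a$ and $\tilde Z$ are independent and standard Gaussian. Put $G_S=\tilde Z_S^\top\tilde Z_S/N$.

The singular values of an $N\times j$ standard Gaussian matrix lie in $[\sqrt N-\sqrt j-s,\sqrt N+\sqrt j+s]$ with probability at least $1-2e^{-s^2/2}$ [6]. Also, a standard Gaussian vector in $\mathbb R^j$ has norm at most $\sqrt j+s$ with probability at least $1-e^{-s^2/2}$. Take $s=\sqrt{6kL}$ and a union bound over at most $p^{2k}$ sets. Then w.h.p.
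$$
\|x\|^2=(1+o(1))n,\qquad \max_\ell|a_\ell|\le2\sqrt L,\qquad\max_{|S|\le2k}\|G_S-I\|\le7\sqrt{kL/n}. \tag{A.1}
$$
For every fixed design we also have, w.h.p.,
$$
\max_{|S|\le2k}\|\tilde H_S\tilde U\|\le3\sqrt{kL}. \tag{A.2}
$$
Both statements remain true with sample size $\lceil n/L\rceil$. Bounding an off-diagonal block of $G_{\tau\cup J}$ by (A.1) shows that, for disjoint $\tau$ and $J$ of size at most $k$,
$$
\|\tilde Z_J^\top v\|\le8\sqrt{kL}\,\|v\|\quad\text{for all }v\in\operatorname{span}(\tilde Z_\tau). \tag{A.3}
$$

**Lemma 2.** *(a) In Step 1 of Algorithm 1, $\|\beta_{\hat\tau^c}\|\le7\sigma L\sqrt{k/n}$ w.h.p.*

*(b) Suppose that $\|\beta\|\le8\sigma L\sqrt{k/n}$. Then w.h.p., simultaneously for all $|\tau|\le k$, we have $\|\tilde H_\tau y\|\le p^{-\zeta}$, the interval $I_\tau$ has length $O(\sigma/\sqrt n)$, and*
$$
\hat\theta_\tau=\hat\theta_\emptyset-\frac{\|\tilde Y\|}{N\|x\|}\big\{a_\tau^\top z_\tau+o(k)\big\},\qquad\frac{\|\tilde Y\|}{N\|x\|}=(1+o(1))\frac\sigma n .
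$$

*Proof.* (a) Let $\hat\beta$ be the best-subset estimate on the first block. Comparing its residual sum of squares with that of $\beta$ gives
$$
\|\tilde Z(\hat\beta-\beta)\|^2\le2\sigma\langle\tilde U,\tilde Z(\hat\beta-\beta)\rangle .
$$
By (A.2), $\|\tilde Z(\hat\beta-\beta)\|\le6\sigma\sqrt{kL}$. By (A.1) for the first block, $\|\hat\beta-\beta\|\le7\sigma L\sqrt{k/n}$. Finally, $\hat\beta$ vanishes outside $\hat\tau$.

(b) By (A.1) and (A.2), $\|\tilde H_\tau\tilde Y\|\le C\sigma L\sqrt k$ and $\|\tilde Y\|=(1+o(1))\sigma\sqrt n$. Hence $\|\tilde H_\tau y\|\le CL\sqrt{k/n}$ and $\|z_\tau\|\le CL\sqrt k$. Partitioned least squares gives
$$
\hat\theta_\tau=\hat\theta_\emptyset-\frac{\|\tilde Y\|}{N\|x\|}a_\tau^\top G_\tau^{-1}z_\tau,\qquad \operatorname{Var}_X(\hat\theta_\tau)=\frac{\sigma^2}{\|x\|^2}\Big(1+\frac{a_\tau^\top G_\tau^{-1}a_\tau}N\Big).
$$
Since $\|a_\tau\|\le2\sqrt{kL}$, replacing $G_\tau^{-1}$ by $I$ changes the bilinear form by $O(kL^2\sqrt{k/n})=o(k)$. The variance is $(1+o(1))\sigma^2/n$, and the residual standard deviation is at most $\|\tilde Y\|/\sqrt{N-k}$. This bounds the length of $I_\tau$. ∎

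### A.3. Conditional null laws, uniformly over models

The next lemma is the main step in both upper bounds. It says that, under the conditional law of any model, almost all controls outside the model make a negligible total contribution.

**Lemma 3.** *Let $f_1,\dots,f_p$ be $p$-Lipschitz functions, determined by $a$, with $f_\ell(0)=0$. Suppose that, for a constant $\gamma>0$, w.h.p.*
$$
\sum_\ell\mathbb E_\xi f_\ell(\xi)^2\le k^2p^{-\gamma},\qquad\max_\ell\max_{j\le M}\mathbb E_\xi|f_\ell(\xi)\xi^j|\le p^{-\gamma}. \tag{A.4}
$$
*Then w.h.p. the design has the following property. For every $|\tau|=k$ and every $h\in\operatorname{span}(\tilde Z_\tau)$ with $\|h\|\le p^{-\zeta}$, there is a set $J\subset\tau^c$ with $|J|\le k$ such that*
$$
\mathbb P_w\Big\{\Big|\sum_{\ell=1}^pf_\ell^\circ(z_\ell^*)-\sum_{\ell\in\tau\cup J}f_\ell(z_\ell^*)\Big|>\frac{2k}L\Big\}\le\frac1L .
$$
*Here $z_\ell^*=\langle\tilde Z_\ell,\ h+\sqrt{1-\|h\|^2}\,w\rangle$, and $w$ is uniform on the unit sphere orthogonal to $\tilde Z_\tau$.*

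*Proof.* Fix $a$ satisfying (A.4), and write $\|\cdot\|_2$ for the $L^2$ norm under the normal law. The functions $\chi_j$ are bounded and Lipschitz. So (4) and (A.4) show that $f_\ell^\circ$ is $2p$-Lipschitz and that
$$
\|f_\ell-f_\ell^\circ\|_\infty\le Cp^{-\gamma},\qquad\|f_\ell^\circ\|_2\le C\|f_\ell\|_2 .
$$
The corrections on $\tau\cup J$ therefore total at most $k/L$. It remains to show that $\Sigma=\sum_{\ell\notin\tau\cup J}f_\ell^\circ(z_\ell^*)$ exceeds $k/L$ in absolute value with $w$-probability at most $1/L$.

*Step 1: one model and one direction.* Fix $\tau$ and $\tilde Z_\tau$. Write $h=\rho v$, where $v$ is a unit vector in $\operatorname{span}(\tilde Z_\tau)$ and $\rho\le p^{-\zeta}$. Condition also on $d_\ell=\langle\tilde Z_\ell,v\rangle$ for $\ell\notin\tau$, and define
$$
J=\{\ell\notin\tau:|d_\ell|>8\sqrt L\}.
$$
For fixed $w$ and $\ell\notin\tau$, we have $z_\ell^*=\rho d_\ell+\sqrt{1-\rho^2}\,\xi_\ell$, where the $\xi_\ell=\langle\tilde Z_\ell,w\rangle$ are independent standard normal variables.

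Let $\mathsf H_j(d)=\mathbb E(d+i\xi)^j/\sqrt{j!}$ be the orthonormal Hermite polynomials. Since $\mathbb E|\xi|^j\le j^{j/2}$ and $j!\ge(j/e)^j$, we have $|\mathsf H_j(d)|\le\{2(1+|d|)\}^j$. Mehler's formula [16] states that
$$
\mathbb Ef(\rho d+\sqrt{1-\rho^2}\,\xi)=\sum_j\rho^j\,\mathsf H_j(d)\,\mathbb E\{f(\xi)\mathsf H_j(\xi)\}.
$$
For $f=f_\ell^\circ$, the terms with $j\le M$ vanish. Hence, for $\ell\notin\tau\cup J$,
$$
|\mathbb Ef_\ell^\circ(z_\ell^*)|\le2\|f_\ell^\circ\|_2\,(18\sqrt L\,p^{-\zeta})^{M+1}.
$$
Now $\sum_\ell\|f_\ell^\circ\|_2\le Ck\sqrt p$ and $\zeta(M+1)>2$. It follows that $|\mathbb E\Sigma|=o(1)$.

For the same $\ell$, the density of $z_\ell^*$ is at most $(1-\rho^2)^{-1/2}e^{\rho|d_\ell z|}$ times the standard normal density. This factor is at most 2 on $|z|\le L$. By the Lipschitz bound, the region $|z|>L$ contributes less than $p^{-2}$ to the second moment of $f_\ell^\circ(z_\ell^*)$. Therefore $\operatorname{Var}\Sigma\le Ck^2p^{-\gamma}+1$. Chebyshev's inequality gives
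$$
\pi:=\mathbb P\{|\Sigma|>k/(2L)\}\le1/(2L).
$$
This probability is over the unconditioned part of the design, and it does not depend on $w$.

*Step 2: from fixed $w$ to fixed design.* Let $\Pi=\mathbb P_w\{|\Sigma|>k/(2L)\}$, which is a function of the design. We bound it by the averaging device that Hoeffding [8] used for $U$-statistics.

Put $D=N-k$, and let $w_1,\dots,w_D$ be a uniformly random orthonormal basis of the space orthogonal to $\tilde Z_\tau$. Then $\Pi$ is the expectation, over the basis, of
$$
\frac1D\sum_{i=1}^D1\{|\Sigma(w_i)|>k/(2L)\}.
$$
For each fixed basis, the variables $\langle\tilde Z_\ell,w_i\rangle$ are independent over both $\ell\notin\tau$ and $i$. So the $D$ indicators are independent Bernoulli$(\pi)$ variables. Jensen's inequality and Hoeffding's lemma give $\mathbb Ee^{s(\Pi-\pi)}\le e^{s^2/(8D)}$ for all $s$. Consequently,
$$
\mathbb P(\Pi>1/L)\le\exp\{-D/(2L^2)\}.
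$$

*Step 3: all models.* For each $\tau$, take a $p^{-4}$-net of the admissible vectors $h$. It depends only on $\tilde Z_\tau$ and has at most $(3p^4)^k$ points. There are at most $e^{6kL}$ pairs of a model and a net point, and $kL=o(n/L^2)$. So w.h.p. $\Pi\le1/L$ for all these pairs.

On the event (A.1), inequality (A.3) gives $|J|<k$ for each pair. For a general $h$, use the set $J$ of a nearest net point. Moving to that point changes $\Sigma$ by at most $p\cdot2p\cdot2\sqrt n\cdot2p^{-4}=o(1)$, for every $w$. This proves the lemma. ∎

### A.4. Mixtures over subsets

**Lemma 4.** *Let $\Lambda_S\ge0$ be random variables indexed by the $m$-subsets of a set of size $P$, and let $\bar\Lambda$ be their average. Suppose that $\mathbb E\bar\Lambda\to1$ and $\mathbb E\Lambda_S\Lambda_{S'}\le\lambda^{|S\cap S'|}$, where $\lambda\ge1$ and $m^2\lambda/P\to0$. Then $\mathbb E|\bar\Lambda-1|\to0$.*

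*Proof.* For independent uniform subsets $S$ and $S'$,
$$
\mathbb E\lambda^{|S\cap S'|}=\sum_j(\lambda-1)^j\,\mathbb E\binom{|S\cap S'|}j\le\sum_j\lambda^j\binom mj\Big(\frac mP\Big)^j\le e^{m^2\lambda/P}.
$$
Hence $\mathbb E(\bar\Lambda-1)^2\to0$. ∎

## Appendix B. Proofs of Theorems 1, 3 and 5

For independent standard normal variables $\xi$ and $\xi'$, we use the bounds
$$
\mathbb P(|\xi\xi'|>u)\le\mathbb P(\xi^2+\xi'^2>2u)=e^{-u},\qquad\mathbb P(\xi\xi'>uL)\ge p^{-u+o(1)}. \tag{B.1}
$$
The second holds for fixed $u>0$, by restricting both variables to $[\sqrt{uL},\sqrt{uL}+1]$.

### B.1. Proof of Theorem 1

Projecting out $Z_{\tau_0}$ does not change the $t$-intervals in the union. It reduces the problem to $\beta=0$ and models of size $m=k-|\tau_0|$, and it changes $n$, $p$ and $k$ by factors $1+o(1)$. The pairs $(a_\ell,z_\ell)$ are then independent standard normal pairs. By Lemma 2(b) and symmetry, it suffices to show that
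$$
\max_{|\tau|=m}a_\tau^\top z_\tau=(1-\kappa+o_P(1))kL .
$$
Fix a small $\eta>0$. By (B.1), w.h.p. more than $m$ of the products exceed $(1-\kappa-\eta)L$. This gives the lower bound.

For the upper bound, put $u=(1-\kappa+\eta)L$. The maximum is at most $mu+\sum_\ell(a_\ell z_\ell-u)_+$. The last sum has mean at most $pe^{-u}=o(k)$. ∎

### B.2. Proof of Theorem 3

*Coverage.* Fix $X$ and condition on the first block of observations. The reduced data follow (1), with the same $\theta$ and $\sigma$ and with coefficient vector $\beta_{\hat\tau^c}$. The reduced response is independent of the part of the second block that was projected out.

Step 3 uses the exact conditional law of $y$ given $W_\tau$. By Lemma 1, $\Gamma_1$ is conditionally valid for the reduced data. The statistic $W_{t,\tau}$ of the full data is a function of three quantities: the first block, the part that was projected out, and the statistic $W_{t,\tau\setminus\hat\tau}$ of the reduced data. Averaging over these gives (3) for the full data.

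*Length.* Given the first block and the deleted columns, the reduced design is standard Gaussian. Its dimensions are $(1+o(1))n$ and $(1+o(1))p$, which we again denote by $n$ and $p$. By Lemma 2(a), w.h.p. the reduced coefficient vector satisfies the hypothesis of Lemma 2(b).

We check (A.4). By (B.1),
$$
\mathbb E\sum_\ell f_\ell(\xi)^2\le2p^{1-b}=2p^{2\kappa-\eta}.
$$
Markov's inequality gives the first condition for any $\gamma<\eta$. When $|a_\ell|\le2\sqrt L$, we have $|f_\ell(z)|\le2\sqrt L\,|z|\,1\{|z|>b\sqrt L/2\}$. This gives the second condition for $\gamma\le b^2/9$, as well as the Lipschitz bound. So Lemma 3 applies.

Fix a design in the event of Lemma 3 and (A.1). Let $\tau$, $h$ and $J$ be as in that lemma. For $\ell\in\tau$ and $h=\tilde H_\tau y$, we have $z_\ell^*=z_\ell$. By (A.3),
$$
\mathbb E_w\|z_J^*\|^2\le64kL\|h\|^2+2k\le3k .
$$
Moreover, $\sum_{\ell\in J}|f_\ell(z_\ell^*)|\le2\sqrt{kL}\,\|z_J^*\|$. By Markov's inequality, this sum is at most $kL^{3/4}$ except with $w$-probability $12L^{-1/2}$.

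Both quantiles in Step 3 therefore lie within $2kL^{3/4}$ of $\sum_{\ell\in\tau}f_\ell(z_\ell)$. Since $|a_\ell z_\ell-f_\ell(z_\ell)|\le bL$, every retained model satisfies
$$
|a_\tau^\top z_\tau-T|\le bkL+2kL^{3/4}.
$$
The statistic $T$ does not depend on $\tau$. By Lemma 2(b), all retained intervals lie within $(b+o(1))\Delta$ of the single point $\hat\theta_\emptyset-\|\tilde Y\|T/(N\|x\|)$. ∎

### B.3. Proof of Theorem 5

Given the first block, the reduced data follow (1). So on a certified design, Step 4 adds at most $(1-\alpha)/2$ to the error probability, and on other designs it adds nothing. This proves validity. The uniform length bound holds because $\Gamma_2\subset\Gamma_1$. The rest of the proof concerns the reduced data.

*Step 1: the functions $g_\ell$ satisfy (A.4).* Since $0\le u_\ell-V_\ell\le\sqrt{2\kappa'L}$,
$$
\omega_\ell\le p^{o(1)}e^{(u_\ell-V_\ell)^2/2}\le p^{\kappa'+o(1)}.
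$$
In particular, $g_\ell$ is $p$-Lipschitz. Substituting the two possible values of $u_\ell$ gives
$$
\mathbb E_\xi g_\ell(\xi)^2\le p^{o(1)}e^{(u_\ell-V_\ell)^2-u_\ell^2/2}=p^{-\Psi_{\kappa'}(V_\ell/\sqrt L)+o(1)} .
$$
Integrate this against the normal density of $a_\ell$ over $|a_\ell|\le2\sqrt L$. By (7), the result is at most $p^{-(1-2\kappa)-2\gamma}$ for some $\gamma>0$. Summing over $\ell$ and applying Markov's inequality gives the first condition in (A.4).

For the second condition, use $V_\ell\le u_\ell\le2V_\ell$ to get
$$
\mathbb E_\xi|g_\ell(\xi)\xi^j|\le C\omega_\ell(1+u_\ell)^je^{-u_\ell^2/2}\le p^{o(1)}e^{-V_\ell^2/4}.
$$
This is polynomially small, because $V_\ell\ge c\sqrt L/2$.

*Step 2: w.h.p. the design is certified.* Fix a design that satisfies (A.1) and the conclusion of Lemma 3 for the functions $g_\ell$. We show that $\mathbb P_X(\mathcal E,\ \theta\notin I^0)\to0$ uniformly in the parameters. By scale equivariance, take $\sigma=1$. Let $\tau\supset\tau_0$ have size $k$, and put $\vartheta=\sqrt N\beta_\tau$. There are three cases.

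**Case 1: $\|\vartheta\|>10\sqrt{kL}$.** By (A.1) and (A.2), w.h.p. $\|\tilde H_\tau\tilde Y\|\ge6\sqrt{kL}$, while $\|(I-\tilde H_\tau)\tilde Y\|\le1.1\sqrt n$. Hence $\|\tilde H_\tau y\|>4\sqrt{kL/n}$, and $\mathcal E$ fails.

In the other two cases $\|\vartheta\|\le10\sqrt{kL}$, so $|\hat\sigma-1|\le p^{-\zeta}$ w.h.p.

**Case 2: $|a_\tau^\top\vartheta|\le(c+2\eta)kL$.** We have $\hat\theta_\emptyset-\theta=(a_\tau^\top\vartheta/\sqrt N+\xi)/\|x\|$ with $\xi$ standard normal. Since $\sqrt n=o(kL)$, it follows that $\theta\in I^0$ w.h.p.

**Case 3: $|a_\tau^\top\vartheta|>(c+2\eta)kL$.** Let $B=\{\ell\in\tau:|\vartheta_\ell|>V_\ell\}$. The indices outside $B$ contribute at most $(c+\eta)kL$ to $|a_\tau^\top\vartheta|$. Therefore
$$
\eta kL\le\sum_{\ell\in B}|a_\ell\vartheta_\ell|\le2\sqrt L\cdot\sqrt{|B|}\cdot10\sqrt{kL},
$$
and so $|B|\ge\eta^2k/400$.

Remove from $B$ the indices with $|\vartheta_\ell|>L$ and those with $|\{(G_\tau-I)\vartheta\}_\ell|>1$. Since $\|\vartheta\|^2\le100kL$ and $\|(G_\tau-I)\vartheta\|^2=o(k)$, only $o(k)$ indices are removed. The remaining set $B'$ is nonrandom and has at least $\eta^2k/500$ elements.

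We can write
$$
\hat\sigma z_\tau=G_\tau\vartheta+G_\tau^{1/2}\varepsilon,\qquad\varepsilon\sim N(0,I_k).
$$
Each coordinate of $(G_\tau^{1/2}-I)\varepsilon$ is centered normal with standard deviation at most $p^{-\zeta}$. So w.h.p. all these coordinates are at most 1 in absolute value.

On these events, suppose that $\ell\in B'$ and $\operatorname{sgn}(\vartheta_\ell)\varepsilon_\ell>u_\ell-V_\ell+4$. Then $\hat\sigma|z_\ell|\ge u_\ell+2$. Because $u_\ell\le2L$, this gives $|z_\ell|\ge u_\ell+1$, and hence $g_\ell(z_\ell)=\omega_\ell$. Since every $g_\ell$ is nonnegative, w.h.p.
$$
\sum_{\ell\in\tau}g_\ell(z_\ell)\ge\sum_{\ell\in B'}\omega_\ell\,1\{\operatorname{sgn}(\vartheta_\ell)\varepsilon_\ell>u_\ell-V_\ell+4\}.
$$
The right side is a sum of independent terms. It has mean $|B'|$ and variance at most $k\max_\ell\omega_\ell=o(k^2)$. So it exceeds $\eta^2k/1000$ w.h.p.

Now condition on $h=\tilde H_\tau y$. On $\mathcal E$ we have $\|h\|\le p^{-\zeta}$, and the conditional law of $y$ is the one in Lemma 3. The terms indexed by $J$ are nonnegative. Hence, except with conditional probability $1/L$,
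$$
T'\ge\sum_{\ell\in\tau}g_\ell(z_\ell)-2k/L .
$$
The right side exceeds $k/L$ w.h.p., so $\mathbb P_X(\mathcal E)\to0$ in Case 3.

*Step 3: under (8), $\mathcal E$ occurs w.h.p.* By Lemma 2(a) and (8), w.h.p. $\tau_0\subset\hat\tau$, so the reduced coefficient vector is zero. The $z_\ell$ are then independent standard normal variables, independent of $a$. Given $a$, the statistic $T'$ has mean zero and, by Step 1, variance at most $Ck^2p^{-\gamma}$. Thus $T'\le k/L$ w.h.p. The other condition in $\mathcal E$ follows from (A.2).

Finally, $\hat\sigma/\sigma\to1$ in probability. So w.h.p. $\Gamma_2\subset I^0$, and $I^0$ has length at most $2(c+4\eta)\Delta$. ∎

## Appendix C. Proofs of Theorems 2 and 4 and Corollary 1

### C.1. Reduction to pure noise

Let $(\theta,\beta,\sigma)$ be the parameter at which the bound is claimed. Replace $Y$ by $(Y-\theta x-Z\beta)/\sigma$ and $\Gamma$ by $(\Gamma-\theta)/\sigma$. Treat the columns $Z_{\tau_0}$ as external randomization.

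The new procedure is valid for the remaining controls, with sparsity bound $m=k-|\tau_0|=(1+o(1))k$. Conditional validity is also preserved, because the new statistic for a model $S$ is a function of the old statistic for $S\cup\tau_0$.

We may therefore work under the law $Q$ in which $x$, $Z$ and $Y$ are independent and standard Gaussian. For each sequence $t$ in the stated range, we construct a law $P$ of $(X,Y)$ such that
$$
P(t\in\Gamma)\ge\alpha\qquad\text{and}\qquad\|P-Q\|_{\rm TV}\to0 .
$$
As the sequence is arbitrary, this proves the uniform bounds. Integrating them over $t$, as in [17], gives the corresponding bounds on expected Lebesgue measure.

### C.2. Proof of Theorem 2

Let $|t|\le(1-2\kappa-\eta)kL/n$. Choose $A>0$ with $1-2\kappa-\eta<A^2<1-2\kappa$. Write
$$
x=R_1e_1,\qquad Y-tx=R_2e_2,\qquad r=\langle e_1,e_2\rangle,\qquad r_0=-t/\sqrt{1+t^2},
$$
where $e_1$ and $e_2$ are unit vectors. For $|v|\le A\sqrt L$, define the window
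$$
\mathcal W=[A\sqrt L,A\sqrt L+1]\times[v,v+1].
$$
Let $q(r)$ be its probability under the standard bivariate normal law with correlation $r$.

*Step 1: the window.* On $\mathcal W$ and for $|r|\le1/2$, the logarithm of the bivariate normal density at $(s_1,s_2)$ has first $r$-derivative $s_1s_2+O(|r|L+1)$ and second $r$-derivative $O(L)$. Differentiating under the integral gives
$$
(\log q)'(r_0)=Av\sqrt L+O(\sqrt L),\qquad\sup_{|r|\le1/2}|(\log q)''(r)|\le CL^2 .
$$
Also, $q(r)\ge p^{-A^2+o(1)}$ when $r=o(1)$.

As $v$ varies, $m(\log q)'(r_0)$ moves continuously between $-(1+o(1))A^2kL$ and $(1+o(1))A^2kL$. We can therefore choose $v$ so that
$$
m(\log q)'(r_0)=(n-3)\,r_0/(1-r_0^2). \tag{C.1}
$$

*Step 2: the law $P$.* Draw a uniform $m$-subset $S$ of the controls. Draw independent uniform unit vectors $e_1,e_2$ and a standard Gaussian $Z$, and condition all three on the event
$$
\big(\langle Z_\ell,e_1\rangle,\langle Z_\ell,e_2\rangle\big)\in\mathcal W\quad\text{for all }\ell\in S .
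$$
Independently, draw $(R_1,R_2)$ from its law under $Q$. Set $x=R_1e_1$ and $Y=tx+R_2e_2$.

Given $(X,S)$, the vector $Y$ has a Lebesgue density that depends on $Y$ only through $W_{t,S}$. So its conditional law given $W_{t,S}$ is the one in (3), and the law of $W_{t,S}$ is absolutely continuous with respect to its null law. Conditional validity gives $P(t\in\Gamma)\ge\alpha$.

*Step 3: the law of $(x,Y)$.* This law is rotation invariant under both $P$ and $Q$, and $(R_1,R_2)$ has the same law under both. It suffices to compare the conditional laws of $r$.

Under $P$, the variable $r$ is independent of $(R_1,R_2)$ and has density proportional to $e^{F(r)}$, where
$$
F(r)=\tfrac{n-3}2\log(1-r^2)+m\log q(r).
$$
By (C.1), $F'(r_0)=0$. Since $mL^2=o(n)$, we have $F''\le-n/2$ on $|r|\le1/2$, and $F''=-(1+o(1))n$ for $r=o(1)$. For $|r|>1/2$, the bounds $q(r)\le1$ and $q(r_0)\ge p^{-1}$ give $F(r)-F(r_0)\le-n/8+CkL$. By dominated convergence, the density of $\sqrt n(r-r_0)$ converges in $L^1$ to the standard normal density.

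Under $Q$, expand $\|Y\|^2=R_2^2+2tR_1R_2r+t^2R_1^2$. Given $(R_1,R_2)$, the log-density of $r$ is, up to a constant,
$$
\tfrac{n-3}2\log(1-r^2)-tR_1R_2\,r .
$$
Its derivative at $r_0$ is
$$
t\{(n-3)\sqrt{1+t^2}-R_1R_2\}=O_P(|t|\sqrt n)=o_P(\sqrt n).
$$
Its second derivative is at most $-(n-3)$ everywhere, and equals $-(1+o(1))n$ near zero. So the same $L^1$ limit holds, in probability. The two laws of $(x,Y)$ are thus at total variation distance $o(1)$.

*Step 4: the law of $Z$ given $(x,Y)$.* Its density under $P$ with respect to $Q$ is the average over $S$ of
$$
\Lambda_S=q(r)^{-m}\prod_{\ell\in S}1\big\{(\langle Z_\ell,e_1\rangle,\langle Z_\ell,e_2\rangle)\in\mathcal W\big\}.
$$
Conditionally on $(x,Y)$, we have $\mathbb E_Q\Lambda_S=1$ and $\mathbb E_Q\Lambda_S\Lambda_{S'}=q(r)^{-|S\cap S'|}$. With high probability $r=o(1)$, and then
$$
\frac{m^2}{p\,q(r)}\le p^{2\kappa-1+A^2+o(1)}\to0 .
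$$
Lemma 4 and Step 3 give $\|P-Q\|_{\rm TV}\to0$. ∎

### C.3. Proof of Theorem 4

Let $|t|\le(c-\eta)kL/n$. Slightly shrinking a maximizer in (5) gives $A,V>0$ with
$$
AV>c-\eta,\qquad\tfrac12A^2+\Psi_\kappa(V)<1-2\kappa. \tag{C.2}
$$
Put $B=\{\ell:a_\ell\ge A\sqrt L\}$. With high probability, $|B|=p^{1-A^2/2+o(1)}$ and $\|x\|^2=(1+o(1))n$. We condition on such a pair $(x,a)$, and average over it at the end.

*Step 1: the law $P$.* Let $\tilde Z$ be standard Gaussian, and draw a uniform $m$-subset $S$ of $B$. Generate $Y$ from (1) with
$$
\theta=t,\qquad\beta_\ell=-\frac{t\|x\|}{m\,a_\ell}\,1\{\ell\in S\},\qquad\sigma^2=1-\|\beta\|^2 .
$$
Validity for every design gives $P(t\in\Gamma)\ge\alpha$. Put $\vartheta=\sqrt N\beta$. By (C.2), $|\vartheta_\ell|\le V\sqrt L$, so $\|\beta\|\to0$.

Since $t\|x\|+a^\top\beta=0$, the coordinate of $Y$ along $x$ is $N(0,\sigma^2)$. Given $S$, it is independent of $(\tilde Z,\tilde Y)$, and $\tilde Y\sim N(0,I_N)$.

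Given $S$ and $\tilde Y$, write $\tilde Z$ in an orthonormal basis whose first vector is $y$. Its first row is $z\sim N(\|\tilde Y\|\beta,\ I-\beta\beta^\top)$. Its other $N-1$ rows are $N(0,I-\beta\beta^\top)$, and all rows are independent.

Replace the law of the coordinate along $x$ by $N(0,1)$, and the law of $z$ by $N(\vartheta,I)$. Each replacement changes a one-dimensional normal law, and $\mathbb E|\|\tilde Y\|-\sqrt N|\le1$. So the total variation cost is $O(\|\beta\|)=o(1)$.

*Step 2: truncation.* Given $S$, the modified law has density
$$
\Lambda_S'\prod_{\ell\in S}e^{\vartheta_\ell z_\ell-\vartheta_\ell^2/2}
$$
with respect to $Q$, where $\Lambda_S'$ is the likelihood ratio of the other $N-1$ rows. Put $s=\sqrt{2\log m}$. Let $\Lambda_S$ be this density multiplied by
$$
\prod_{\ell\in S}1\{\operatorname{sgn}(\vartheta_\ell)z_\ell\le|\vartheta_\ell|+s\}.
$$
Then $\mathbb E_Q\Lambda_S\ge1-m\bar\Phi(s)\to1$.

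*Step 3: second moment.* Consider two subsets $S$ and $S'$, with coefficient vectors $\beta$ and $\beta'$, and let $j=|S\cap S'|$. The two vectors agree on $S\cap S'$.

An index in exactly one of the subsets contributes a factor at most 1 to $\mathbb E_Q\Lambda_S\Lambda_{S'}$. An index in both contributes at most
$$
e^{\vartheta_\ell^2}\,\bar\Phi(|\vartheta_\ell|-s)\le\exp\big\{\vartheta_\ell^2-\tfrac12(|\vartheta_\ell|-s)_+^2\big\}\le p^{\Psi_\kappa(V)+o(1)},
$$
because the middle expression increases with $|\vartheta_\ell|$.

For the other rows, a Gaussian integral gives
$$
\mathbb E_Q\Lambda_S'\Lambda_{S'}'=(1-\langle\beta,\beta'\rangle^2)^{-(N-1)/2}\le e^{N\langle\beta,\beta'\rangle^2}\le e^{\,jV^4mL^2/N}\le e^j .
$$
Here we used $|\langle\beta,\beta'\rangle|\le jV^2L/N=o(1)$.

Hence $\mathbb E_Q\Lambda_S\Lambda_{S'}\le\lambda^j$ with $\lambda=p^{\Psi_\kappa(V)+o(1)}$. By (C.2), $m^2\lambda/|B|\to0$. Lemma 4 shows that the average of the $\Lambda_S$ tends to 1 in $L^1(Q)$. The truncation removed mass $o(1)$, so $\|P-Q\|_{\rm TV}\to0$. ∎

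### C.4. Proofs of (6) and Corollary 1

The function $\Psi_\kappa$ is convex and continuously differentiable, and $\log A+\log V$ is concave. So the maximizer in (5) is the boundary point at which $A^2=V\Psi_\kappa'(V)$.

If $V\le\sqrt{2\kappa}$, this condition gives $A^2=2V^2=1-2\kappa$. That solution lies in the assumed range exactly when $\kappa\ge1/6$.

Otherwise the two equations are $A^2+(V+\sqrt{2\kappa})^2=2$ and $A^2=V(V+\sqrt{2\kappa})$. They give
$$
V=\frac{\sqrt{8+\kappa}-3\sqrt\kappa}{\sqrt8},\qquad V+\sqrt{2\kappa}=\frac{\sqrt{8+\kappa}+\sqrt\kappa}{\sqrt8}.
$$
Then $AV=V^{3/2}(V+\sqrt{2\kappa})^{1/2}$, which is (6).

For the corollary, the upper bounds follow from Theorems 3 and 5 by letting $\eta\downarrow0$. The lower bounds follow from Theorems 2 and 4, applied at the two endpoints, because $2\alpha-1>0$. For $\Theta_{\rm all}$ we apply Theorem 2 at $\beta=0$.

Finally, $V^2/2<\Psi_\kappa(V)\le V^2$ for $V>0$. Comparing the constraint in (5) with the two corresponding ellipses gives $(1-2\kappa)/\sqrt2\le c(\kappa)<1-2\kappa$. ∎
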